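# The Sharp Convergence Rate of the Mini-batch Stochastic Recursive Gradient Method with Barzilai–Borwein Step Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The MB-SARAH-BB method of Yang, Wang, Peng and Zhou runs mini-batch SARAH with a hybrid Barzilai–Borwein (BB) step size. Their main theorem states a contraction factor $1/b$ per epoch, where $b$ is the batch size, for an inner loop length $m$ of order $b\kappa^2$, where $\kappa$ is the condition number. We show that the worst-case factor of the method is

$$
\exp\Big(-\Theta\big(\theta\ln(2b/\theta)\big)\Big),\qquad \theta=\min\Big\{1,\frac{\ln(m/\kappa)}{\ln(2b\kappa)}\Big\}.
$$

The upper bound needs only $m\gtrsim b\kappa$. The matching lower bound holds when $\kappa\ge64b^2$ and the sample size is $n\ge 2b$. For fixed $b$ and $m\asymp\kappa$, the method thus needs $\Theta(\ln\kappa/\ln\ln\kappa)$ epochs per digit of accuracy. For long inner loops, the factor is $\Theta(b^{-2})$. When $\kappa\le n^{1-c}$, a bounded number of passes over the data gives any fixed polynomial accuracy. Finally, forbidding the step size to decrease removes $\kappa$ from the denominator of $\theta$.

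**Keywords:** Finite sums, Mini batches, SARAH algorithm, BB step size, Worst-case rate

**MSC Classification:** 90C15 · 90C25 · 90C60

## 1 Introduction

Training a model on $n$ samples usually leads to the problem

$$
\min_{w\in\mathbb R^d}P(w)=\frac1n\sum_{i=1}^nf_i(w).\tag{1}
$$

We take each $f_i$ convex with $L$-Lipschitz gradient. For most of the paper $P$ is $\mu$-strongly convex, and $\kappa=L/\mu$. Regularized least squares and logistic regression are examples.

Variance-reduced methods such as SVRG [2] and SARAH [3] solve (1) with $O((n+\kappa)\ln(1/\varepsilon))$ component gradients. MB-SARAH [4] is the mini-batch form of SARAH. Condat and Richtárik [5] obtained the same complexity for loopless SARAH with convex components under the Polyak–Łojasiewicz inequality. For $n\ge\kappa$, Hannah et al. [6] improved the strongly convex bound to

$$
O\Big(n+\frac{n\ln(1/\varepsilon)}{1+\ln(n/\kappa)}\Big)\tag{2}
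$$

and proved it optimal in a class of oblivious algorithms. All of these results use a step size tuned with $L$.

The BB rule [7] computes the step size from the iterates instead. Tan et al. [8] combined it with SVRG and obtained the factor $1-\Theta(1/\kappa)$ per epoch. Liu et al. [9] and Li et al. [10] studied SARAH with BB steps, and the worst-case guarantees in [10] are of order $(n+\kappa^2)\ln(1/\varepsilon)$. Variants that recompute a random BB step at each inner iteration appear in [11, 12].

Our starting point is the MB-SARAH-BB method of Yang, Wang, Peng and Zhou [1]. Their Theorem 1 states that $\mathbb E\|\nabla P(\tilde w_k)\|^2\le b^{-k}\|\nabla P(\tilde w_0)\|^2$ whenever $b>1$ and

$$
m\ge b\kappa+b\kappa^2\,\frac{n-b}{n-1}.
$$

That statement needs a correction (Remark 2). Its proof, like the one in [8], uses only that the BB quotient lies in $[1/L,1/\mu]$. We use in addition that an epoch which barely reduces the gradient forces the next quotient to be much larger.

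The paper makes three contributions.

1) We bound the contraction factor of the unmodified method for every batch size and every $m\gtrsim b\kappa$ (Theorems 1 and 2). The factor is $O(b^{-2})$ for long inner loops, and the method attains (2) when $\kappa\le n^{1-c}$.

2) We prove matching lower bounds (Theorem 4). They determine the logarithm of the worst-case factor, jointly in $b$, $m$ and $\kappa$, up to a constant multiple. We know of no earlier sharp rate for a variance-reduced BB method.

3) We show that the loss for short inner loops comes from sudden decreases of the step size. Without such decreases, (2) is attained for all $n\ge\kappa$ and $\varepsilon\le1/\kappa$ (Corollary 1).

Section 2 describes the algorithms and Section 3 proves the upper bounds. Section 4 constructs the worst-case examples, and Section 5 concludes.

## 2 The Algorithms

For a batch $S$ of size $b$, write $P_S=\frac1b\sum_{i\in S}f_i$. Epoch $k$ leads from $\tilde w_{k-1}$ to $\tilde w_k$, and we put

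$$
g_k=\nabla P(\tilde w_k),\qquad s_k=\tilde w_k-\tilde w_{k-1},\qquad y_k=g_k-g_{k-1}.
$$

### 2.1 The MB-SARAH Method

An epoch with step size $\eta$ starts from $w_0$ and $v_0=\nabla P(w_0)$. It computes $w_1,\dots,w_m$ by

$$
w_{t+1}=w_t-\eta v_t,\qquad v_t=v_{t-1}+\nabla P_{S_t}(w_t)-\nabla P_{S_t}(w_{t-1}).\tag{3}
$$

The batches $S_1,\dots,S_{m-1}$ are independent uniform subsets of size $b$.

### 2.2 Barzilai–Borwein Step Size

For $\tau\in(0,1]$, the hybrid quotient of Dai et al. [13] is

$$
\hat\alpha_k=\tau\frac{\|s_k\|^2}{s_k^Ty_k}+(1-\tau)\frac{s_k^Ty_k}{\|y_k\|^2}.\tag{4}
$$

We will compare it with the geometric mean step $\|s_k\|/\|y_k\|$ of [14], using the constants

$$
\sigma=\begin{cases}2\sqrt{\tau(1-\tau)},&\tau<1/2,\\ 1,&\tau\ge1/2,\end{cases}\qquad\beta=\sigma b.
$$

### 2.3 The MB-SARAH-BB Method

**Algorithm 1**

> **Input:** $\tilde w_0$, $\alpha_1$, $m$, $b$, $\tau$, and a bound $\chi$ on step size decreases.
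>
> **For** $k=1,2,\dots$
> 1. Run (3) from $w_0=\tilde w_{k-1}$ with $\eta_k=b\alpha_k/m$.
> 2. Set $\tilde w_k=w_m$ and compute $g_k$.
> 3. Compute $\alpha_{k+1}$ by (6) or (7). If $s_k=0$, keep $\alpha_{k+1}=\alpha_k$.

An epoch costs at most $n+2bm$ component gradients.

#### 2.3.1 Basic Assumption

**Assumption 1.** *Each $f_i$ is convex and has an $L$-Lipschitz gradient.*

We use the standard inequality [15, Theorem 2.1.5], valid for every convex $f$ with $L$-Lipschitz gradient:

$$
f(x)\ge f(x')+\nabla f(x')^T(x-x')+\tfrac1{2L}\|\nabla f(x)-\nabla f(x')\|^2.
$$

We call it the interpolation inequality. It implies cocoercivity, $\|\nabla f(x)-\nabla f(x')\|^2\le L(\nabla f(x)-\nabla f(x'))^T(x-x')$.

Let $\Delta_S=\nabla P_S(x)-\nabla P_S(x')$ and $\Delta=\mathbb E\Delta_S=\nabla P(x)-\nabla P(x')$. The variance of a batch mean is at most $1/b$ times the second moment of one sample. Cocoercivity of the components therefore gives

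$$
\mathbb E\|\Delta_S-\Delta\|^2\le\frac Lb\,\Delta^T(x-x').\tag{5}
$$

#### 2.3.2 Strongly convex optimization

Let $\kappa=L/\mu$ and $\chi\in[1,\kappa]$, and set

$$
\alpha_{k+1}=\max\{\hat\alpha_k,\ \alpha_k/\chi\}.\tag{6}
$$

#### 2.3.3 Non-strongly convex optimization

As in [1], fix $0<\rho<L$. In this case let $\kappa=L/\rho$ and $\chi\in[1,\kappa]$, and set

$$
\alpha_{k+1}=\min\big\{\max\{\hat\alpha_k,\ \alpha_k/\chi\},\ 1/\rho\big\}.\tag{7}
$$

Here $\hat\alpha_k=\infty$ if $y_k=0\ne s_k$.

**Remark 1.** We always take $\alpha_1\in[1/L,\kappa/L]$. Such a value is obtained from (4) at any two distinct points, capped at $1/\rho$ in the second case. For $\chi=\kappa$, the term $\alpha_k/\chi$ has no effect and can be omitted. Thus **$\chi=\kappa$ is the unmodified method of [1]**. For $\chi=1$ the step size never decreases. A monotone update of a BB-type step is also used, with SAGA, by Jin et al. [16].

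**Remark 2.** The proof of [1, Lemma 4] equates the expected squared gradient at the last iterate with its average over the epoch. The resulting bound with prefactor one is false. Take $f_i(x_1,x_2)=\frac12(\mu x_1^2+Lx_2^2)$, $\tilde w_0=(1,0)$ and $\alpha_1=1/L$. Then $\|g_1\|\ge(1-b/\kappa)\|g_0\|$ for all $m\ge b\kappa$. Our bounds therefore carry a prefactor, and we use no result of [1]. Our $L$ bounds the smoothness of the components, as does the variance lemma of [4] on which [1] relies.

### 2.4 Non-Uniform Sampling

Suppose that $\nabla f_i$ is $L_i$-Lipschitz. One may draw the $b$ indices independently, with probabilities $\pi_i$ chosen at the start of each epoch, and use $P_S=\frac1b\sum_{i\in S}f_i/(n\pi_i)$. Suppose that $L_i/(n\pi_i)\le L$ for all $i$ in all epochs. Then $P_S$ is unbiased, convex and $L$-smooth, and (5) holds by the same argument. Section 3 uses no other property of the sampling, so its results cover this case too.

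## 3 Convergence Analysis

Throughout this section Assumption 1 holds and $m\ge b\kappa$. Let $\mathcal F_k$ be the history up to the end of epoch $k$.

For the analysis only, extend each epoch by $v_m=v_{m-1}+\nabla P(w_m)-\nabla P(w_{m-1})$. Put $e_t=v_t-\nabla P(w_t)$, so that $e_0=0$ and $e_m=e_{m-1}$. For epoch $k$, define

$$
G_k=\|g_k\|,\qquad V_k=\|v_m\|,\qquad D_k=\max_{0\le t\le m}\|e_t\|,
$$

$$
T_k=m\eta_k=b\alpha_k,\qquad q_k=\frac{\alpha_{k+1}}{\alpha_k},\qquad a_k=\frac{L\alpha_k}{\kappa},\qquad\delta=\frac\kappa m.
$$

### 3.1 Convergence Results for Strongly Convex Functions

In this subsection $P$ is $\mu$-strongly convex and rule (6) is used.

**Lemma 1.** *For all $k$,*

$$
1/\kappa\le a_k\le1,\qquad\eta_kL\le1,\qquad q_k\ge1/\chi,\qquad\frac{\|s_k\|}{T_k}\le\frac{q_k\|y_k\|}{\beta}.
$$

*Proof.* By cocoercivity, the Cauchy–Schwarz inequality and strong convexity, both quotients in (4) lie in $[1/L,1/\mu]$. This gives the first three claims.

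For the last, assume $s_k\neq0$ and let $c\in(0,1]$ be the cosine of the angle between $s_k$ and $y_k$. Then

$$
\alpha_{k+1}\ge\hat\alpha_k=\Big(\frac\tau c+(1-\tau)c\Big)\frac{\|s_k\|}{\|y_k\|}.
$$

The minimum of the bracket over $(0,1]$ is $\sigma$. □

The next lemma is the variance argument of Nguyen et al. [3], combined with Doob's inequality.

**Lemma 2.** *In every epoch, $\|v_0\|\ge\|v_1\|\ge\dots\ge\|v_m\|$. Moreover,*

$$
G_k\le V_k+D_k\le G_{k-1}+D_k,\qquad \mathbb E[D_k^2\mid\mathcal F_{k-1}]\le4\delta a_kG_{k-1}^2.\tag{8}
$$

*Proof.* Write $\eta=\eta_k$ and $\Delta_t=v_t-v_{t-1}$. Cocoercivity gives $\|\Delta_t\|^2\le-\eta L\,\Delta_t^Tv_{t-1}$. Since $\eta L\le1$,

$$
\|v_{t-1}\|^2-\|v_t\|^2=-2\Delta_t^Tv_{t-1}-\|\Delta_t\|^2\ge-\Delta_t^Tv_{t-1}\ge0.
$$

This proves the monotonicity and the first part of (8).

Conditionally on $\mathcal F_{k-1}$, the sequence $(e_t)$ is a martingale. By (5) and the last display,

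$$
\mathbb E\|e_t-e_{t-1}\|^2\le\frac{\eta L}b\,\mathbb E\big[\|v_{t-1}\|^2-\|v_t\|^2\big].
$$

Summing gives $\mathbb E\|e_m\|^2\le(\eta L/b)G_{k-1}^2=\delta a_kG_{k-1}^2$. Doob's $L^2$ maximal inequality contributes the factor $4$. □

We now bound the final direction by the displacement of the epoch. For exact gradient descent, gradient bounds of this type are known; see for example [17]. We need a version that holds along every sample path of (3).

**Lemma 3.** *On every sample path, $V_k\le\|s_k\|/T_k+6D_k$.*

*Proof.* Drop the index $k$ and assume $V\ge6D$, since otherwise there is nothing to prove. For $j<m$, let

$$
z_j=\nabla P(w_{j+1})+e_j=v_{j+1}-e_{j+1}+e_j.
$$

Then $\|z_j\|\ge\|v_{j+1}\|-2D$ and $\nabla P(w_j)-\nabla P(w_{j+1})=v_j-z_j$. The interpolation inequality and $1/L\ge\eta$ give

$$
\begin{aligned}
P(w_j)-P(w_{j+1})&\ge\eta(z_j-e_j)^Tv_j+\tfrac\eta2\|v_j-z_j\|^2\\
&\ge\tfrac\eta2\big(\|v_j\|^2+\|z_j\|^2-2\|e_j\|\|v_j\|\big).
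\end{aligned}\tag{9}
$$

By convexity,

$$
v_t^T(w_t-w_m)\ge P(w_t)-P(w_m)-\eta\|e_t\|\sum_{j=t}^{m-1}\|v_j\|.
$$

Telescoping $\|w_t-w_m\|^2$ gives

$$
\|s\|^2=\sum_{t=0}^{m-1}\big(2\eta\,v_t^T(w_t-w_m)-\eta^2\|v_t\|^2\big).
$$

Insert the two preceding bounds and exchange the order of summation:

$$
\frac{\|s\|^2}{\eta^2}\ge\sum_{j=0}^{m-1}\Big[j\|v_j\|^2+(j+1)\|z_j\|^2-2\|v_j\|\sum_{t=0}^j\big(\|e_j\|+\|e_t\|\big)\Big].
$$

Because $e_0=0$, the inner sum is at most $3jD$, also for $j=0$. The $j$th bracket is therefore at least

$$
j\|v_j\|(\|v_j\|-6D)+(j+1)\|z_j\|^2\ge(2j+1)(V-6D)^2.
$$

Hence $\|s\|^2\ge\eta^2m^2(V-6D)^2$. □

The next two lemmas show that, up to noise, the gradient decreases unless the step size grows.

**Lemma 4.** *On every sample path,*

$$
G_k\le\min\{1,2q_k/\beta\}\,G_{k-1}+8D_k.\tag{10}
$$

*Proof.* Lemmas 1 and 3 give

$$
V_k\le q_k\|y_k\|/\beta+6D_k.\tag{11}
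$$

If $2q_k\ge\beta$, then (10) follows from (8). Otherwise, combine (11) with $\|y_k\|\le2G_{k-1}+D_k$ and $G_k\le V_k+D_k$. □

Lemma 4 gives no decrease when $q_k\ge\beta/2$. For that range we look at two consecutive epochs.

**Lemma 5.** *Let $h(q)=\min\big\{\frac1{14},\frac{\beta^2}{240q(1+q)}\big\}$. On every sample path,*

$$
G_{k+1}\le(1-h(q_k))\,G_{k-1}+2(D_k+D_{k+1}).
$$

*Proof.* If $G_{k-1}=0$, the iterates no longer move. Otherwise rescale so that $G_{k-1}=1$, by replacing each $f_i$ with $w\mapsto f_i(G_{k-1}w)/G_{k-1}^2$. This leaves the step sizes unchanged.

Write $q=q_k$ and $\epsilon=1-G_{k+1}+2(D_k+D_{k+1})$. We must show that $\epsilon\ge h(q)$, so we may assume $\epsilon\le1/14$.

By (8), $\epsilon\ge D_k+D_{k+1}$. By Lemma 2, each direction $v_t$ in epochs $k$ and $k+1$ satisfies

$$
1-\epsilon\le G_{k+1}-D_k-D_{k+1}\le\|v_t\|\le1+D_k\le1+\epsilon.
$$

By (9), each step of size $\eta$ in these epochs decreases $P$ by at least

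$$
\tfrac\eta2\big[(1-\epsilon)^2+(1-3\epsilon)^2-2\epsilon(1+\epsilon)\big]\ge\eta(1-5\epsilon).
$$

Let $u=-s_k/T_k$ and $u'=-s_{k+1}/T_{k+1}$ be the mean directions of the two epochs. Then $\|u\|\le1$ and $\|u'\|\le1+\epsilon$. Convexity at $\tilde w_k$ and at $\tilde w_{k-1}$ gives

$$
g_k^Tu'\ge1-5\epsilon,\qquad g_{k-1}^T(u+qu')\ge(1+q)(1-5\epsilon).
$$

The second inequality implies $g_{k-1}^Tu'\ge1-5\epsilon(1+1/q)$. Since $g_{k-1}$, $g_k$ and $u'$ have norm at most $1+\epsilon$, expanding the squares yields

$$
\|g_k-u'\|^2\le15\epsilon,\qquad\|g_{k-1}-u'\|^2\le15\epsilon(1+1/q).
$$

Thus $\|y_k\|^2\le60\epsilon(1+1/q)$. On the other hand, (11) gives $q\|y_k\|/\beta\ge1-7\epsilon\ge1/2$. Therefore $\beta^2/4\le60\epsilon\,q(1+q)$. □

Our first theorem has explicit constants and is intended for large batches.

**Theorem 1.** *Let Assumption 1 hold, let $P$ be $\mu$-strongly convex, and let $m\ge b\kappa$. For every $p\in[0,1]$ and every $k\ge0$,*

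$$
\mathbb E\|\nabla P(\tilde w_k)\|^2\le\kappa^{2p}\gamma^k\|\nabla P(\tilde w_0)\|^2,\qquad\gamma=\Big[\Big(\frac2\beta\Big)^p+16\chi^p\sqrt{\frac\kappa m}\Big]^2.\tag{12}
$$

*In particular, one can take*

$$
\gamma\le\frac{(16+\sqrt{2/\sigma})^2}{b}\ \text{ if }m\ge b\kappa\chi,\qquad
\gamma\le\frac{(16+2/\sigma)^2}{b^2}\ \text{ if }m\ge b^2\kappa\chi^2.
$$

*Proof.* Let $\Psi_k=G_k\alpha_{k+1}^{-p}$. From (10), $\min\{1,x\}\le x^p$ and $q_k\ge1/\chi$, we get

$$
\Psi_k\le(2/\beta)^p\,\Psi_{k-1}+8\chi^p\alpha_k^{-p}D_k.
$$

Since $\alpha_k$ is $\mathcal F_{k-1}$-measurable, Minkowski's inequality and (8) give $\mathbb E\Psi_k^2\le\gamma\,\mathbb E\Psi_{k-1}^2$. Now (12) follows from $\alpha_{k+1}\le\kappa\alpha_1$. The two special cases are $p=1/2$ and $p=1$. □

The main theorem covers every batch size and inner loops of length proportional to $\kappa$. Define

$$
\theta=\min\Big\{1,\frac{\ln(m/\kappa)}{\ln(2b\chi)}\Big\},\qquad R=\theta\ln\frac{2b}\theta.\tag{13}
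$$

**Theorem 2.** *There are constants $c_\tau>0$ and $C_\tau\ge3$, depending only on $\tau$, with the following property. Let Assumption 1 hold, let $P$ be $\mu$-strongly convex, and let $m\ge\max\{b,C_\tau\}\kappa$. Then for every $K\ge1$,*

$$
\mathbb E\|\nabla P(\tilde w_K)\|^2\le2\kappa^\theta e^{-c_\tau R(K-1)}\|\nabla P(\tilde w_0)\|^2.
$$

*Proof.* We do not optimize the constants. Take $A=15360/\sigma^3$, $c_\tau=1/(12A)$ and $C_\tau=(6800A)^4$. With $\ln_+=\max\{\ln,0\}$, put

$$
\Lambda=\ln\frac1\delta,\qquad\varphi(q)=\theta\ln_+\frac\beta{4q},\qquad\Phi=\sum_{k=1}^{K-1}\varphi(q_k),\qquad H=\sum_{k=1}^{K-1}h(q_k).
$$

*Step 1: two consequences of the bounded range of $\alpha_k$.* Let $Q=2b\,\theta^{-1/3}$. We claim that

$$
\theta\ln(Q/q)\le\varphi(q)+Ah(q)\qquad\text{for all }q>0.
$$

This is clear for $q\ge Q$. For $q<Q$, it follows from

$$
\theta\ln\frac Qq\le\varphi(q)+\theta\ln\frac{4Q}\beta\le\varphi(q)+\frac{8\theta^{2/3}}\sigma,\qquad h(q)\ge h(Q)\ge\frac{\sigma^2\theta^{2/3}}{1920}.
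$$

Sum the claim over $q_1,\dots,q_{K-1}$, whose product is at most $\kappa$. Since $\theta\ln Q\ge R/3$,

$$
\Phi+AH\ge(K-1)R/3-\theta\ln\kappa.\tag{14}
$$

Next, cut $\{1,\dots,K\}$ after each $k<K$ with $q_k<2$. There are at most $H/h(2)\le1440H/\sigma^2$ cuts. Within each piece, $a_k\le1$ at least doubles from one index to the next, so the sum of $\sqrt{a_k}$ over the piece is less than $4$. Hence

$$
\sum_{k=1}^K\sqrt{a_k}\le4+AH.\tag{15}
$$

*Step 2: decrease along a sample path.* Let $\xi_k=D_k/G_{k-1}$, with $\xi_k=0$ if $G_{k-1}=0$. Put $\bar\xi_k=\xi_k/(1+\xi_k)$, and let $I_k$ be the indicator of $\{\xi_k>\delta^{1/4}/16\}$. We show that

$$
G_K^2\le G_0^2\,e^{-\Phi/4-H/2}\prod_{k=1}^KY_k,\qquad Y_k=(1+\xi_k)^2e^{2\bar\xi_k}\delta^{-I_k/4}.\tag{16}
$$

We may assume $G_K>0$, so that all earlier $G_k$ are positive. Define $x_k$ by $G_k=(1+\xi_k)e^{-x_k}G_{k-1}$, and let $X=\sum_{k=1}^Kx_k$. By (8), $x_k\ge0$.

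If $I_k=0$, Lemma 4 gives

$$
e^{-x_k}\le 2q_k/\beta+\delta^{1/4}/2\le\max\{4q_k/\beta,\ \delta^{1/4}\}.
$$

Thus $x_k\ge\min\{\ln_+(\beta/(4q_k)),\Lambda/4\}$ in this case. Also, $\varphi(q_k)\le\theta\ln(2b\chi)\le\Lambda$ always holds. For either value of $I_k$ we obtain $\varphi(q_k)\le4x_k+\Lambda I_k$, and so

$$
X\ge\frac\Phi4-\frac\Lambda4\sum_{k=1}^KI_k.
$$

Now divide the inequality of Lemma 5 by $(1+\xi_k)(1+\xi_{k+1})G_{k-1}$, using $D_{k+1}\le\xi_{k+1}(1+\xi_k)G_{k-1}$. For $k<K$ this gives

$$
1-x_k-x_{k+1}\le e^{-x_k-x_{k+1}}\le1-h(q_k)+2\bar\xi_k+2\bar\xi_{k+1}.
$$

Summing over $k<K$ yields

$$
X\ge\frac H2-2\sum_{k=1}^K\bar\xi_k.
$$

Add the two lower bounds for $X$ and insert the result in $G_K^2=G_0^2e^{-2X}\prod_k(1+\xi_k)^2$. This proves (16).

*Step 3: the noise.* Since $e^{2x}\le1+7x$ on $[0,1]$, we have $(1+\xi_k)^2e^{2\bar\xi_k}\le(1+\xi_k)(1+8\xi_k)$. If $I_k=1$, then $1<16\xi_k\delta^{-1/4}$, and this product is at most $408\,\xi_k^2\delta^{-1/2}$. Therefore

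$$
Y_k\le1+9\xi_k+8\xi_k^2+408\,\xi_k^2\delta^{-3/4}.
$$

By (8), $\mathbb E[\xi_k^2\mid\mathcal F_{k-1}]\le4\delta a_k$. With $\lambda=1700\,\delta^{1/4}\le1/(4A)$, it follows that

$$
\mathbb E[Y_k\mid\mathcal F_{k-1}]\le1+\lambda\sqrt{a_k}\le e^{\lambda\sqrt{a_k}}.
$$

Since $a_k$ is $\mathcal F_{k-1}$-measurable, $M=\prod_{k=1}^KY_ke^{-\lambda\sqrt{a_k}}$ satisfies $\mathbb EM\le1$.

By (15) and (16), and then by (14) and $A\ge1$,

$$
G_K^2\le G_0^2M\exp\Big(\frac1A-\frac{\Phi+H}4\Big)\le2G_0^2M\,\kappa^{\theta/(4A)}e^{-(K-1)R/(12A)}.
$$

Taking expectations completes the proof. □

**Corollary 1.** *Fix $\tau$ and let $\varepsilon\le1/2$. The following numbers of component gradients suffice to reach $\mathbb EG_K^2\le\varepsilon G_0^2$.*

*(i) For the unmodified method with fixed $b$, $m=\lceil\max\{b,C_\tau\}\kappa\rceil$ and large $\kappa$:*

$$
O\Big((n+\kappa)\frac{\ln\kappa}{\ln\ln\kappa}\ln\frac1\varepsilon\Big).
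$$

*(ii) For the unmodified method with fixed $c\in(0,1)$, $\kappa\le n^{1-c}$, $b=\lceil n^{c/2}\rceil$, $m=b\lceil n^{1-c}\rceil$ and large $n$:*

$$
O\Big(n+\frac{n\ln(1/\varepsilon)}{\ln n}\Big).
$$

*(iii) For $\chi=1$, $b=\lceil\sqrt{n/\kappa}\rceil$, $m=\lceil\max\{b,C_\tau\}\kappa\rceil$ and all $n,\kappa$:*

$$
O\Big((n+\kappa)\Big(1+\frac{\ln(\kappa/\varepsilon)}{\ln(2+n/\kappa)}\Big)\Big).
$$

*Proof.* In each case an epoch costs $O(n+\kappa)$ gradients. By Theorem 2, $O(1+(\theta\ln\kappa+\ln(1/\varepsilon))/R)$ epochs suffice.

In (i), $\theta\asymp1/\ln\kappa$, so $R\asymp\ln\ln\kappa/\ln\kappa$.

In (ii), for large $n$ we have $m/\kappa\ge b\ge C_\tau$ and $2b\kappa\le n^2$. Hence $\theta\ge c/4$ and $R\ge(c^2/8)\ln n$.

In (iii), $m/\kappa\ge\sqrt{2b}$. Hence $\theta\ge1/2$ and $R\ge\frac12\ln(2b)=\Omega(\ln(2+n/\kappa))$. □

The parameters in (ii) depend only on $n$ and $c$. Neither $L$ nor $\mu$ is needed.

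### 3.2 Convergence Results for Non-strongly Convex Functions

Suppose now that $P$ has a nonempty set $W_*$ of minimizers and satisfies the Polyak–Łojasiewicz inequality

$$
\tfrac12\|\nabla P(w)\|^2\ge\nu(P(w)-P^*)\quad\text{for all }w.\tag{17}
$$

This implies $\operatorname{dist}(w,W_*)\le\|\nabla P(w)\|/\nu$; see [18, Theorem 2 and its proof].

**Theorem 3.** *Let Assumption 1 and (17) hold, and use rule (7) with $\kappa=L/\rho$ and $m\ge b\kappa$. Then (12) holds with $\beta=b\min\{\sigma,\nu/\rho\}$. In particular, one can take $\gamma\le(18/\beta)^2$ if also $m\ge\beta^2\kappa\chi^2$.*

*Proof.* The first three claims of Lemma 1 remain true, and so do Lemmas 2 and 3. If the cap in (7) is inactive, the last claim of Lemma 1 also holds, and (10) follows as before.

Suppose instead that $\alpha_{k+1}=1/\rho$, and let $w_*$ be the minimizer nearest to $\tilde w_{k-1}$. By cocoercivity, the map $w\mapsto w-\eta_k\nabla P(w)$ is nonexpansive. Hence $\|w_{t+1}-w_*\|\le\|w_t-w_*\|+\eta_kD_k$, which gives

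$$
\|s_k\|\le2G_{k-1}/\nu+T_kD_k.
$$

Since $T_k=b/(\rho q_k)$, Lemma 3 and (8) yield

$$
G_k\le\frac{2q_k\rho}{b\nu}G_{k-1}+8D_k.
$$

Together with (8), this proves (10) for the present $\beta$. The proof of Theorem 1 now applies unchanged. □

For $\rho\ge\nu/\sigma$ and long inner loops, this factor is, up to a constant, the square of the factor $\rho/(b\nu)$ stated in [1, Theorem 3].

## 4 Worst-Case Examples

We show that the factor $b^{-2}$ in Theorem 1 and the exponent $R$ in Theorem 2 are sharp for the unmodified method.

**Theorem 4.** *Let $\chi=\kappa$, $n\ge2b$, $\kappa\ge64b^2$ and $m\ge\max\{b,3\}\kappa$, and use uniform sampling. Fix any $\tau\in(0,1]$ and $\alpha_1\in[1/L,1/\mu]$. Each of the following holds for some one-dimensional problem (1) whose components are $\mu$-strongly convex and $L$-smooth:*

$$
\text{(a)}\quad\liminf_{k\to\infty}(\mathbb EG_k^2)^{1/k}\ge(1+2b)^{-2},\qquad\qquad\text{(b)}\quad\liminf_{k\to\infty}(\mathbb EG_k^2)^{1/k}\ge e^{-17R}.
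$$

### 4.1 The Construction

We define continuous piecewise linear derivatives $f_i'$ along one distinguished run of the algorithm. Start from $\tilde w_0=0$ with $f_i'(0)=1$. Along the run, $P'$ and all directions $v_t$ will be positive, so the iterates move strictly to the left.

An epoch depends only on the derivatives over the interval that it traverses. We may therefore choose their slopes in $[\mu,L]$ one epoch at a time. Outside all traversed intervals we use slope $\mu$. The resulting components are $\mu$-strongly convex and $L$-smooth.

In one dimension, $\alpha_{k+1}=|s_k|/|y_k|$ for every $\tau$. Call an epoch *linear with slope* $\ell\in[\mu,L)$ if all $f_i'$ have slope $\ell$ on its interval. Such an epoch is deterministic and gives

$$
\alpha_{k+1}=1/\ell,\qquad G_k=(1-\eta_k\ell)^mG_{k-1}\ge(1-b\alpha_k\ell)\,G_{k-1}.\tag{18}
$$

A linear first epoch thus sets $\alpha_2$ to any chosen value in $(1/L,1/\mu]$, with $G_1>0$.

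### 4.2 The Effect of the Batch Size

*Proof of (a).* Take all components equal. Put $\alpha=(bL\mu)^{-1/2}\in(1/L,1/\mu)$ and

$$
\zeta=\frac1{\alpha L}=b\alpha\mu=\sqrt{b/\kappa}\le\frac18.
$$

Use the first epoch to set $\alpha_2=\alpha$. Consider a later epoch with step size $\eta=b\alpha/m<1/L$, starting from $w_0$ with gradient $G>0$.

Give $P'$ slope $L$ on $[w_0-z,w_0]$ and slope $\mu$ to the left of it, where $0\le z\le G/L$. The secant slope of the epoch is continuous in $z$. It equals $\mu$ at $z=0$ and $L$ at $z=G/L$. Choose $z$ so that it equals $1/\alpha$. The next quotient is then again $\alpha$, and the iterates pass the kink $w_0-z$.

Let $g=G-Lz$ be the gradient at the kink, and let $G'$ be the final gradient. From distance $x\ge0$ to the right of the kink, a step has length $\eta(g+Lx)\le x+\eta g$. To the left of the kink, steps have length at most $\eta g$. Hence

$$
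|s|\le z+b\alpha g,\qquad G'\ge(1-\zeta)g,\qquad z\le(G-G')/L.
$$

Substituting these in $|s|=\alpha(G-G')$ gives $(1-\zeta)^2(G-G')\le bG'$. Thus $G'\ge G/(1+2b)$ in every epoch after the first. □

### 4.3 The Effect of the Inner Loop Length

*Proof of (b).* If $\theta=1$, then $R=\ln(2b)$, and (a) suffices because $(1+2b)^2\le(2b)^4$. Assume $\theta<1$, so that

$$
\Lambda=\ln(m/\kappa)=\theta\ln(2b\kappa)\ge1.
$$

Use the first epoch to set $\alpha_2=1/\mu$. We then repeat a cycle in which one noisy epoch lowers the quotient to $2/L$ and several linear epochs restore it.

*The noisy epoch.* Here $\eta=b/(\mu m)$. Let $G$ be the initial gradient and let $j=\lfloor n/(2b)\rfloor$. On the first segment $[w_0-\eta G,w_0]$, give $f_i'$ the slope

$$
\frac L2\Big(1+\mathbf 1_{\{i\le j\}}-\frac jn\Big)\in[L/4,L].
$$

On the rest of the epoch give every $f_i'$ slope $L/2$. Then $P'$ has slope $L/2$ throughout.

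Let $N=|S_1\cap\{1,\dots,j\}|$ and $x=jb/n\in[1/4,1/2]$. The distinguished run is the one with $N=1$, and

$$
\Pr(N=1)\ge\mathbb EN-\mathbb E[N(N-1)]\ge x-x^2\ge3/16.
$$

On this event,

$$
v_1=\Big[1-\frac{\eta L}2\Big(1+\frac1b-\frac jn\Big)\Big]G>0,\qquad-e_1=\frac{\eta L}2\Big(\frac1b-\frac jn\Big)G\ge\frac{\kappa}{4m}G.
$$

For $t\ge2$ we have $e_t=e_1$ and $v_t=(1-\eta L/2)v_{t-1}>0$, whatever the batches. The final gradient is therefore at least $e^{-\Lambda}G/4$, and the next quotient is $2/L$.

*The recovery.* Put

$$
J=\Big\lfloor\frac{\ln(\kappa/2)}{\ln(2b/\theta)}\Big\rfloor,\qquad q=(\kappa/2)^{1/J}\ge\frac{2b}\theta.
$$

Here $J\ge1$, because $1/\theta\le\ln(2b\kappa)\le2\sqrt\kappa$ and $b\le\sqrt\kappa/8$. Run $J$ linear epochs, each with slope $1/(q\alpha_k)\in[\mu,L/2]$. By (18), each multiplies the quotient by $q$ and the gradient by at least $1-\theta/2\ge e^{-\theta}$. After them the quotient is $1/\mu$ again.

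*The rate.* The expectation $\mathbb EG_k^2$ is at least the probability of following the distinguished run for $k$ epochs, times the squared gradient on that run. This product is nonincreasing in $k$. Over a cycle of $J+1$ epochs it is multiplied by at least

$$
\frac3{256}\,e^{-2\Lambda-2\theta J}\ge e^{-7\Lambda-2\theta J}.
$$

Since $\kappa\ge8b$, we have $\ln(2b\kappa)\le2\ln(\kappa/2)$, and so $J+1\ge\Lambda/(2R)$. Also $2\theta\le3R$. The loss in the exponent per epoch is therefore at most

$$
\frac{7\Lambda}{J+1}+2\theta\le17R.\qquad\square
$$

## 5 Conclusions

Let $\Gamma$ be the supremum of $\limsup_k(\mathbb EG_k^2)^{1/k}$ for the unmodified MB-SARAH-BB method, over all $\mu$-strongly convex problems satisfying Assumption 1. For $n\ge2b$, $\kappa\ge64b^2$ and $m\ge\max\{b,C_\tau\}\kappa$, Theorems 2 and 4 give

$$
c_\tau\,\theta\ln\frac{2b}\theta\ \le\ \ln\frac1\Gamma\ \le\ 17\,\theta\ln\frac{2b}\theta,\qquad\theta=\min\Big\{1,\frac{\ln(m/\kappa)}{\ln(2b\kappa)}\Big\}.
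$$

If also $m\ge b^2\kappa^3$, Theorems 1 and 4 give $\Gamma=\Theta(b^{-2})$ for fixed $\tau$. For fixed $b$, the factor $\ln\kappa/\ln\ln\kappa$ in Corollary 1(i) cannot be improved when $m\asymp\kappa$. It disappears from the number of epochs per digit when $m\ge\kappa^{1+c}$, or when the step size may not decrease.

The constants in Theorem 2 are very large, so that theorem identifies orders of magnitude and does not prescribe practical parameters. The lower bounds concern this method only, and accelerated methods remain faster when $\kappa\gg n$. The exact constant in the exponent of $\Gamma$ is open.
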